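\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}

\title{Tight Iteration Bounds for Active-Set Preconditioning in Near-Separable Nonnegative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A near-separable matrix of rank $r$ can be preconditioned with the minimum volume ellipsoid of its columns. Gillis and Vavasis compute this ellipsoid to a precision $\delta$ with an active-set method, which solves one small semidefinite program per iteration and needed at most five iterations on their real-world images. In this paper, we determine how much of this behavior can be guaranteed. For any fixed precision, the worst-case number of iterations is $\Theta(r\log\log r)$, however small the noise and however large the working set. For high precision and a relative noise level $\epsilon$ covered by their robustness theorem, it is $\Theta(r\epsilon^2/\delta)$, and it reaches $2^{\Omega(r)}$ on well-conditioned matrices with polynomially many columns. For a fixed noise level, both terms of the classical bound $\cO(r\log\log r+r/\delta)$ are attained.
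\end{abstract}

\section{Introduction}

Nonnegative matrix factorization (NMF) becomes tractable when the basis vectors appear among the columns of the input matrix~\cite{AGKM}. A standard way to find these columns is the successive projection algorithm (SPA)~\cite{MC01,GV14}, which $r$ times picks the longest column and projects it out. SPA is sensitive to ill-conditioning. Gillis and Vavasis~\cite{GV15} made its noise tolerance independent of the condition number by preconditioning the data with the solution of a semidefinite program (SDP). This SDP has one constraint per column, so they solve it with an active-set method. The robustness of the preconditioning has since been studied in several papers~\cite{GM15,M16,BG24}. Our subject is its cost.

\subsection{Near-Separable NMF and Preconditioning}

As in the analysis of~\cite{GV15}, the data have dimension $r$. We measure the noise relative to $\sigma_{\min}(W)$.

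\begin{assumption}[Near-Separable Matrix]\label{ass}
The matrix $\tilde M=WH+N\in\mathbb{R}^{r\times n}$ has rank $r$, and $W\in\mathbb{R}^{r\times r}$ is invertible. The columns of $H$ lie in $\cH=\{h\geq 0 \mid \one^Th\leq 1\}$ and include the $r$ unit vectors. Moreover, $\|N(:,j)\|_2\leq\epsilon\,\sigma_{\min}(W)$ for all $j$.
\end{assumption}

For a set $\cS$ of columns spanning $\mathbb{R}^r$, let $A(\cS)$ be the unique solution of
\begin{equation}\label{sdp}
\max_{A\succ 0}\ \log\det A\quad\text{such that}\quad x^TAx\leq 1\ \text{ for all } x\in\cS .
\end{equation}
We call $x^TAx$ the \emph{value} of $x$ under $A$, and we say that $x$ is \emph{active} if its value is one. Let $A^*$ be the solution for all columns of $\tilde M$. The preconditioner is a matrix $Q$ with $Q^TQ=A^*$, and its analysis rests on the following result.

\begin{theorem}[\cite{GV15}, Lemmas 3 and 4 of the arXiv version]\label{thGV}
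Under Assumption~\ref{ass} with $r\geq 2$ and $\epsilon\leq\frac{1}{8r\sqrt r}$, the eigenvalues of $W^TA^*W$ lie in $[\frac1{10},4]$.
\end{theorem}

\subsection{The Active-Set Method}

Algorithm~\ref{alg} is the method of~\cite[Section~4]{GV15}; a similar strategy goes back to Sun and Freund~\cite{SF04}. The experiments in~\cite{GV15} use $\eta=\frac{r(r+1)}2+r$ and $\delta=10^{-6}$. We assume that each SDP is solved exactly, and we denote by $T$ the value of $t$ at termination.

\begin{algorithm}[ht]
\caption{Active-Set Method for the Preconditioner \cite{GV15}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Matrix $\tilde M$, working-set size $\frac{r(r+1)}{2}<\eta\leq n$, precision $0<\delta\leq 1$.
\STATE Run SPA repeatedly, each time on the columns of $\tilde M$ not selected so far, until $\eta$ columns are selected. They form $\cS_0$.
\FOR{$t=0,1,2,\dots$}
\STATE Let $A_t=A(\cS_t)$, and let $\omega_t$ be the largest value of a column under $A_t$.
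\STATE If $\omega_t<1+\delta$, return $A_t$.
\STATE Keep the active columns of $\cS_t$ (at most $\frac{r(r+1)}2$; see Remark~\ref{prune}).
\STATE Complete them to a set $\cS_{t+1}$ of size $\eta$, using the other columns of largest value.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}[Degenerate Iterations]\label{prune}
If more than $\frac{r(r+1)}2$ columns of $\cS_t$ are active, a heuristic in~\cite{GV15} discards some of them. This never happens in the iterations that our lower bounds count, so these bounds apply to the method as published, however ties are broken. For the upper bounds we assume that the columns kept still have $A_t$ as their optimal solution. This is automatic when no active column is discarded, and can otherwise be arranged by Carath\'eodory's theorem.
\end{remark}

Each iteration makes at least as much progress as a step of Khachiyan's Frank--Wolfe algorithm. The analysis of Khachiyan~\cite{K96} and of Kumar and Y{\i}ld{\i}r{\i}m~\cite{KY05} therefore gives $T=\cO(r\log\log r+r/\delta)$; see also~\cite{T16}. One would expect this bound to be very pessimistic. The method can add about $r^2/2$ columns at once, it reoptimizes completely, and without noise only $r$ columns matter. Moreover, related first-order methods converge linearly, although with constants that depend on the data~\cite{AST08,Z23}.

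We know of no published lower bound for active-set methods for~\eqref{sdp}. The usual lower bounds that cover complete reoptimization are based on sparsity~\cite{J13}, so they cannot exceed the number of variables, here $\cO(r^2)$. The closest work concerns Wolfe's method for the minimum-norm point of a polytope. De Loera, Haddock and Rademacher~\cite{DHR} showed that it can take exponentially many steps, and Disser and Mosis~\cite{DM26} recently obtained this for Wolfe's original insertion rule by simulating the simplex method. Our second example also simulates a linear program, with a binary counter in the manner of Klee and Minty~\cite{KM72}. The difficulty here is to fit the counter inside the noise while losing only constant factors in $r$, $\epsilon$ and $\delta$.

\subsection{Contribution and Outline of the Paper}

Fix any $\eta>\frac{r(r+1)}2$, and let $T^*(r,\epsilon,\delta)$ be the largest $T$ over all matrices satisfying Assumption~\ref{ass}. We prove the following.
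\begin{quote}[Cor.~\ref{main}]
For large $r$ and $0<\epsilon,\delta\leq 1$,
\begin{enumerate}[(i)]
\item $T^*=\Theta(r\log\log r)$ if $\delta$ is fixed, uniformly in $\epsilon$;
\item $T^*=\Theta(r\epsilon^2/\delta)$ if $\epsilon\leq\frac1{8r\sqrt r}$ and $r+\log\frac1\epsilon\leq\frac{\epsilon^2}{\delta}\leq 2^{r/2}$;
\item $T^*=\Theta(r\log\log r+r/\delta)$ if $\epsilon$ is fixed and $\delta\geq 2^{-r/2}$.
\end{enumerate}
\end{quote}
The lower bound in (i) is our main result. It shows that the method can need more than any constant number of iterations per column of $W$: it finds these columns and then discards them. Stopping early does not help, because all these iterates are poor preconditioners.

Section~\ref{secup} contains the upper bounds. In Section~\ref{secsteer}, we show how repeated columns make the size of the working set irrelevant. The lower bound for fixed precision is proved in Section~\ref{secloglog}, and the one for high precision in Section~\ref{seccounter}.

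\subsection{Notation}

The unit vectors are $e_1,\dots,e_r$, the all-ones vector is $\one$, and $x_Z$ is the restriction of $x$ to the coordinates in $Z$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum and $|\cdot|_{\max}$ the largest absolute entry. Logarithms are natural unless a base is given. Repeated columns count as different elements of a set. We assume throughout that $r$ exceeds a suitable absolute constant.

\section{Upper Bounding the Number of Iterations}\label{secup}

We use the optimality conditions of~\eqref{sdp}; see~\cite{John,T16}. A feasible $A\succ0$ equals $A(\cS)$ if and only if
\begin{equation}\label{kkt}
A^{-1}=\sum_{x\in\cS\text{ active}}y_x\,xx^T\quad\text{for some } y\geq 0,
\end{equation}
and then $\sum_x y_x=r$. In particular, if $\cS$ is a basis, the value of a vector under $A(\cS)$ is the sum of its squared coordinates in that basis. By the arithmetic--geometric mean inequality,
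\begin{equation}\label{weak}
\det A(\cS)\,\det\Big(\sum_{x\in\cS}y_x\,xx^T\Big)\leq 1\quad\text{whenever } y\geq0 \text{ and } \sum_x y_x=r.
\end{equation}
Apart from step~1, Algorithm~\ref{alg} is invariant under the change of variables $x\mapsto W^{-1}x$, $A\mapsto W^TAW$.

\subsection{Arbitrary Noise}

This subsection follows~\cite{K96,KY05}. Let $\Delta_t=\log\det A_t-\log\det A^*\geq0$.

\begin{lemma}\label{lemK}
We have $\Delta_0\leq r\log r$, $\ \Delta_t\leq r\log\omega_t$, and $\Delta_t-\Delta_{t+1}\geq\log\omega_t-1+1/\omega_t$.
\end{lemma}
\begin{proof}
The first run of SPA produces orthonormal directions $u_k$ and residual norms $\rho_k$ with $|u_k^Tx|\leq\rho_k$ for every column $x$. Hence $\frac1r\sum_k\rho_k^{-2}u_ku_k^T$ is feasible for all columns, while $\det A_0\leq\prod_k\rho_k^{-2}$ by~\eqref{weak}. This gives the first claim. The second holds because $A_t/\omega_t$ is feasible for all columns.

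For the third, let $x$ have value $\omega_t$, let $s=1-1/\omega_t$, and apply~\eqref{weak} for $\cS_{t+1}$ to $\frac r{r+s}(A_t^{-1}+sxx^T)$. This gives $\Delta_t-\Delta_{t+1}\geq\log(1+s\omega_t)-s$.
\end{proof}

\begin{lemma}\label{lemhalf}
Let $\Delta_{t_0}\leq 2r$, and let $\psi$ be a positive function on $(0,1]$. Suppose that all but $E$ iterations $t\geq t_0$ satisfy $\Delta_t-\Delta_{t+1}\geq\psi(u)$ for every $0<u\leq\min(1,\omega_t-1)$. Then $T\leq t_0+E+\sum_u 2ru/\psi(u)$, where $u$ runs over the numbers $1,\frac12,\frac14,\dots$ larger than $\delta/2$.
\end{lemma}
\begin{proof}
For each such $u$ in turn, let stage $u$ last until $\omega_t<1+u$. It begins with $\Delta_t\leq2ru$, by assumption if $u=1$ and by Lemma~\ref{lemK} otherwise. So it has at most $2ru/\psi(u)$ nonexceptional iterations. The last $u$ is at most $\delta$.
\end{proof}

\begin{theorem}\label{thup}
For every input of rank $r$, we have $T=\cO(r\log\log r+r/\delta)$.
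\end{theorem}
\begin{proof}
While $\Delta_t>2r$, Lemma~\ref{lemK} gives $\Delta_{t+1}\leq(1-\frac1{2r})\Delta_t$. This lasts $\cO(r\log\log r)$ iterations. Then Lemma~\ref{lemhalf} applies with $E=0$ and $\psi(u)=u^2/8\leq\log(1+u)-\frac{u}{1+u}$.
\end{proof}

\subsection{Small Noise}

For small noise, the entering column is eventually close to some active columns. Exchanging weight with them makes more progress than Lemma~\ref{lemK} predicts.

\begin{theorem}\label{thupsmall}
Under Assumption~\ref{ass} with $0<\epsilon\leq\frac1{8r\sqrt r}$,
\[
T=\cO\Big(r^2+r\log\frac1\delta+\frac{r\epsilon^2}{\delta}\Big).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thup} with precision $1/r$, after $t_0=\cO(r^2)$ iterations the method has stopped or $\Delta_{t_0}\leq1$. Change variables so that $W=I_r$; each noise vector then has norm at most $\epsilon$. Let $t\geq t_0$, $A=A_t$ and $v=\omega_t-1$.

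By~\eqref{kkt}, $\tr(A^*A^{-1})\leq r$. So the eigenvalues $\mu$ of $A^*A^{-1}$ satisfy $\sum_\mu(\mu-1-\log\mu)\leq\Delta_t\leq1$, and they lie in $[\frac17,4]$. By Theorem~\ref{thGV}, the eigenvalues of $A$ lie in $[\frac1{40},28]$.

Let $c>0$ be a small absolute constant. By Lemma~\ref{lemK}, only $\cO(r)$ iterations $t\geq t_0$ have $v>c/\sqrt r$. These are the exceptional ones, and we now assume $v\leq c/\sqrt r$.

Consider a column of value at least one, and its noiseless version $h\in\cH$. With $e_0=0$ and $h_0=1-\one^Th$,
\[
1-\cO(\epsilon)\leq h^TAh=\sum_{i=1}^rh_iA_{ii}-\sum_{0\leq i<j\leq r}h_ih_j\,(e_i-e_j)^TA(e_i-e_j).
\]
Each $e_i$ is within $\epsilon$ of a column, so $A_{ii}\leq1+v+\cO(\epsilon)$. Hence $1-\max_{i\geq0}h_i\leq2\sum_{i<j}h_ih_j=\cO(v+\epsilon)$. Thus the column is within $\zeta=\cO(v+\epsilon)$ of some $e_i$ with $i\geq0$. For $c$ small and $r$ large, $r\zeta^2\leq\frac1{56}$. In particular $28\zeta^2<1$, which excludes $i=0$.

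Let $\hat x$ have value $\omega_t$, and let it be within $\zeta$ of $e_i$. Take multipliers $y$ as in~\eqref{kkt} on the columns kept. Let $\mathcal{C}$ consist of the kept columns within $\zeta$ of $e_i$, and let $Y=\sum_{x\in\mathcal{C}}y_x$. Then $\frac1{28}\leq(A^{-1})_{ii}\leq4Y+r\zeta^2$, so $Y\geq\frac1{224}$. The matrix
\[
P=\hat x\hat x^T-\frac1Y\sum_{x\in\mathcal{C}}y_x\,xx^T
\]
satisfies $\tr(AP)=v$ and $\|P\|_F=\cO(\zeta)$. For $0\leq s\leq Y$ we may apply~\eqref{weak} to $A^{-1}+sP$. Since $\log(1+a)\geq a-a^2$ for $|a|\leq\frac12$, we obtain, for $s$ below a small constant,
\[
\Delta_t-\Delta_{t+1}\geq\log\det(I_r+sA^{1/2}PA^{1/2})\geq sv-\cO\big(s^2(v^2+\epsilon^2)\big).
\]
Take $s$ to be a small constant times $\min(1,v/\epsilon^2)$. The right-hand side is then at least $sv/2$. The result follows from Lemma~\ref{lemhalf} with $\psi(u)=\Omega(\min(u,u^2/\epsilon^2))$.
\end{proof}

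\section{Steering the Working Set}\label{secsteer}

A \emph{script} of length $S$ consists of a finite set $\cX$ of vectors, spanning subsets $\cA_0,\dots,\cA_S$, and nonempty subsets $\cN_0,\dots,\cN_{S-1}$, such that for all $t<S$:
\begin{enumerate}[(S1)]
\item Under $A(\cA_t)$, every vector of $\cN_t$ has a value larger than one and larger than that of every vector of $\cX\setminus\cN_t$.
\item The vectors of $\cA_t\cup\cN_t$ that are active for $A(\cA_t\cup\cN_t)$ are exactly those of $\cA_{t+1}$.
\item $|\cA_t\cup\cN_t|\leq\frac{r(r+1)}2$.
\end{enumerate}
We also require that either all the $\cN_t$ are singletons, or each contains a vector that lies in none of the others.

\begin{lemma}\label{lemscript}
Given a script and $\eta>\frac{r(r+1)}2$, one can append to $\cX$ at most $\eta|\cX|$ vectors $\gamma x$, with $0<\gamma<1$ and $x\in\bigcup_t\cN_t$, so that the following holds. If the active columns of $\cS_0$ are $\cA_0$, then the active columns of $\cS_t$ are $\cA_t$, and $A_t=A(\cA_t)$, for all $t\leq\min(S,T)$.
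\end{lemma}
\begin{proof}
Let $x_t$ be the only vector of $\cN_t$ in the singleton case, and otherwise a vector of $\cN_t$ lying in no other $\cN_s$. Choose $\gamma_t\in(0,1)$ so that, under $A(\cA_t)$, the value of $\gamma_tx_t$ is strictly between the values on $\cX\setminus\cN_t$ and those on $\cN_t$. In the singleton case we use one $\gamma_t$ close to one for all $t$. Append $\eta$ copies of each distinct vector $\gamma_tx_t$.

At iteration $t$, the largest values are those on $\cN_t$, followed by the $\eta$ copies of $\gamma_tx_t$. Indeed, every other appended vector is a contraction of a vector outside $\cN_t$. So $\cS_{t+1}$ consists of $\cA_t\cup\cN_t$ and copies of $\gamma_tx_t$. The constraints of these copies are implied by that of $x_t$, and are inactive.
\end{proof}

\section{A Lower Bound for Fixed Precision}\label{secloglog}

The idea is as follows. The current ellipsoid is very thin along six coordinates. This singles out the six corresponding columns of $W$, together with a batch of mixed columns that are large on these coordinates. The ellipsoid of the batch is so wide along the six coordinates that the columns of $W$ are discarded. It is slightly wider than before along most coordinates of the batch, which lets it be thinner along a few others and still contain the previous columns. These few coordinates single out the next batches. If the ellipsoid has typical width $10^{-L}$, one iteration raises its log-volume by only $\cO(L)$, so it takes $\Omega(r)$ iterations to halve $L$.

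We first build a script in $\cH$, without noise. We choose $W$ and $N$ in Section~\ref{secinit}. Here $o(\cdot)$ refers to $r\to\infty$.

\subsection{Construction}

Let $q$ be the largest power of two smaller than $r$, let $b$ be the power of four in $[\log^2r,4\log^2r)$, and let $p=q/b$. Let $F$ be the Kronecker power of order $b$ of the matrix $\one\one^T-2I_4$. It is symmetric, has entries $\pm1$, and satisfies $F^2=bI_b$ and $F\one=\sqrt b\,\one$. We set
\[
U=\one\one^T+\tfrac1{20}F .
\]
This matrix has entries $1\pm\frac1{20}$. It acts as $F/20$ on $\one^\perp$, and has eigenvalue $b+\sqrt b/20$ on $\one$. Hence, for $z\in\mathbb{R}^b_+$ with mean $\bar z$,
\begin{equation}\label{U1}
0\leq\|U^{-1}z\|_2^2-\frac{400}b\|z-\bar z\one\|_2^2\leq\frac{\bar z^2}{b},
\end{equation}
\begin{equation}\label{U2}
\|U^{-1}z\|_2^2\leq\frac{400}b\|z\|_2^2,\qquad 0\leq\one^TU^{-1}z\leq\bar z .
\end{equation}
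Let $K$ be an absolute constant, fixed in the proof of Lemma~\ref{lemdrop}. For $k,t\geq0$, define
\[
\tau=r^{-1/8},\qquad L_k=\frac{\log_{10}r}{16}\Big(1-\frac Kb\Big)^k,\qquad \ell_k=10^{-L_k},
\]
\[
k(t)=2\lfloor t/p\rfloor,\qquad \beta_t=\ell_{k(t)}^2,\qquad D_t=\lceil2L_{k(t)}\rceil .
\]
Note that $\beta_t$ is nondecreasing with $\beta_0=\tau$, and that $t-D_t$ is strictly increasing. Let $T_0$ be the first $t$ with $L_{k(t)}<\sqrt{L_0}$. Then
\[
T_0=\Theta(pb\log L_0)=\Theta(r\log\log r).
\]

\paragraph{States.} In state $t$, for $0\leq t\leq T_0$, the coordinates $2,\dots,q+1$ are partitioned into a queue of $p$ \emph{groups} $G_t,\dots,G_{t+p-1}$ of size $b$. The \emph{level} of the head $G_t$ is $\ell_{k(t)+1}$, and the level of any other group $G_j$ is $\ell_{k(j)}$. For each $s$ with $s-D_s\leq t\leq s$, the head contains a set $Z_s$ of six coordinates, and these sets are disjoint. Each coordinate $i$ has a \emph{height} $c_i$ and is of one of three kinds.
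\begin{itemize}
\item A \emph{booked} coordinate belongs to one of these sets $Z_s$. Its height is the minimum of $10^{s-t}\beta_s$ and the level of the head.
\item A \emph{raised} coordinate has height $\frac14 10^{-a}$ for an integer $a\geq0$, and this exceeds the level of its group.
\item A \emph{plain} coordinate has height equal to the level of its group.
\end{itemize}
In state $0$, the only raised coordinate is $q+1$, with height $\frac14$. This coordinate is never booked. State $0$ is otherwise arbitrary.

\paragraph{Transitions.} We pass from state $t$ to state $t+1$ by changing only the first two groups.
\begin{enumerate}
\item Three coordinates of $Z_t$ stay in $G_t$. All other booked coordinates move to $G_{t+1}$, in exchange for as many plain coordinates.
\item The group $G_t$ goes to the end of the queue, as $G_{t+p}$. The level of each of the two groups thereby advances from some $\ell_k$ to $\ell_{k+1}$.
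\item In both groups, the raised heights are divided by $10$. A coordinate for which the result does not exceed the new level becomes plain.
\item The coordinates of $Z_t$ become raised, with height $\frac14$. Plain and booked coordinates take the heights prescribed for state $t+1$.
\item If $s-D_s=t+1$ for some $s$, we book as $Z_s$ six plain coordinates of the new head, such that $|Z_s\cap Z_{s'}|\leq2$ for all $s'<s$. Their heights do not change, since $10^{D_s}\beta_s\geq1$.
\end{enumerate}

\paragraph{Columns.} The \emph{columns of a group} $G$ are the $b$ columns of $\diag(c_G)U$, for an arbitrary ordering of $G$, padded with zeros. To the columns created in state $0$ we add $\tau e_1$. Each transition creates $2b$ new columns, and the other groups keep theirs. The group columns of state $t$, together with $e_1$ and the $e_j$ with $j>q+1$, form a basis $\cB_t$ of $\mathbb{R}^r$.

\begin{lemma}\label{lemstates}
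The construction can be carried out, and it has the following properties.
\begin{enumerate}[(a)]
\item In state $t$, each group has at most $30L_{k(t)}$ coordinates that are not plain.
\item In state $t$, the height is $\beta_t$ on $Z_t$ and at least $10\beta_t$ elsewhere. No transition divides a height by more than $10$.
\item All group columns lie in $\cH$.
\end{enumerate}
\end{lemma}
\begin{proof}
All levels that occur are at most $10^{-\sqrt{L_0}/2}=o(1/b)$. Let $L=L_{k(t)}$. A group has at most three raised coordinates of each height, so at most $3(L+1)$ in total. At most $6(D_t+1)\leq12(L+1)$ coordinates are booked. This gives~(a). Since $L=o(b)$, step~1 is possible.

Part (b) follows from the definitions, because $\beta_s$ and the level of the head are nondecreasing, and all levels in state $t$ are at least $\ell_{k(t)}\geq10\beta_t$. For (c), the entries of a group column sum to at most $1.05\cdot\frac34\cdot\frac{10}9+o(1)<1$.

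It remains to justify step~5. A coordinate of $Z_t$ is still raised in state $t+2$, and then lies in $G_{t+p}$ or $G_{t+p+1}$. It cannot be booked again before state $t+p$. So each coordinate lies in $\cO(T_0/p)=\cO(b\log\log r)$ of the sets $Z_s$, and $\cO(b^2\log\log r)$ of these sets meet the head. Each of them excludes at most $20b^3$ choices. The total is $o(b^6)$, whereas at least $\binom{b/2}{6}$ choices are available.
\end{proof}

\subsection{Verifying the Script}

Let $v_t(x)$ be the value of $x$ under $A(\cB_t)$. Let $x\in\cH$ be supported on $\{1,\dots,q+1\}$, with $x_1\leq\tau$, and put $z_i=x_i/c_i$ for the heights of state $t$. The coordinates of $x$ on the columns of a group $G$ are $U^{-1}z_G$. Since $\sum_iz_i\leq1/\tau$, the second part of~\eqref{U2} shows that the coordinate of $x$ on $e_1$ lies in $[-1/b,\tau]$. Therefore
\begin{equation}\label{val}
0\leq v_t(x)-\sum_G\|U^{-1}z_G\|_2^2\leq b^{-2}.
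\end{equation}

Let $\phi_1,\dots,\phi_q$ be the columns of the Sylvester--Hadamard matrix of order $q$, padded with zeros. They are orthogonal, $\phi_1=e_1+\dots+e_q$, and $\sum_j\phi_j=qe_1$. The \emph{starting vectors} are
\[
g_1=\frac{\phi_1}{q},\qquad g_j=\frac{\phi_1+\phi_j}q\quad(2\leq j\leq q),\qquad g_j=e_j\quad(j>q).
\]
Let $\cX\subset\cH$ consist of the starting vectors, $e_1,\dots,e_q$, and all group columns. Set $\cA_0=\{g_1,\dots,g_r\}$ and $\cA_{t+1}=\cB_t$. Let $\cN_0$ consist of $e_1$ and the group columns of state $0$. For $t<T_0$, let $\cN_{t+1}$ consist of the $2b$ columns created in passing from state $t$ to state $t+1$, and of the $e_i$ with $i\in Z_t$.

\begin{lemma}\label{lemrank}
These sets satisfy (S1). Moreover, $v_t(e_i)\geq2\exp(\sqrt{\log r})$ for $t<T_0$ and $i\in Z_t$.
\end{lemma}
\begin{proof}
In the basis $\cA_0$, a vector $x\in\cH$ has first coordinate $2\sum_{i\leq q}x_i-qx_1$. Its other coordinates are $\phi_j^Tx$ or $x_j$, and lie in $[-1,1]$. So the vectors of $\cN_0$ have value at least $(q\tau-2)^2>r+3$. The vectors outside $\cA_0\cup\cN_0$ have $x_1=0$, and hence value at most $r+3$.

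Now consider $\cA_{t+1}=\cB_t$, and let $Z=Z_t$ and $V=400/(b\beta_t^2)$. Since $\beta_t^{-2}\geq10^{\sqrt{\log_{10}r}}$, we have $V\geq3\exp(\sqrt{\log r})$. The vectors $e_1$ and $e_j$ with $j>q+1$ have value one, and~\eqref{val} applies to every other $x\in\cX$. We claim that
\begin{equation}\label{rank}
\|x_Z\|_2^2-\frac2b\ \leq\ \frac{v_t(x)}{V}\ \leq\ \|x_Z\|_2^2+\frac1{100}+o(1).
\end{equation}
The upper bound follows from~\eqref{U2} and Lemma~\ref{lemstates}(b). For the lower bound, apply~\eqref{U1} to the head, keep only the coordinates in $Z$, and use $0\leq\beta_t\bar z\leq1/b$.

Each of the $2b$ new columns has height $\frac14$ on three coordinates of $Z$, so $\|x_Z\|_2^2\geq3(0.95/4)^2>0.169$. For $x=e_i$ with $i\in Z$, we have $\|x_Z\|_2=1$, which also gives the last claim.

Any other group column has height $\frac14$ only within some $Z_s$ with $s\neq t$, or at coordinate $q+1$. Its other heights are at most $\frac1{40}$. As $|Z_s\cap Z|\leq2$,
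\[
\|x_Z\|_2^2\leq2(1.05/4)^2+4(1.05/40)^2<0.141 .
\]
The remaining unit vectors and the starting vectors have $\|x_Z\|_2=o(1)$. Now~\eqref{rank} gives (S1).
\end{proof}

\begin{lemma}\label{lemdrop}
For a suitable absolute constant $K$, these sets satisfy (S2).
\end{lemma}
\begin{proof}
Since $\cA_{t+1}$ is a basis contained in $\cA_t\cup\cN_t$, it suffices to show that the other vectors of this union have value less than one under $A(\cA_{t+1})$.

By~\eqref{U2} and~\eqref{val}, a unit vector at a coordinate of height $\frac14$ has value at most $6400/b+b^{-2}=o(1)$. This covers $g_{q+1}$ in state $0$, and the $e_i$ with $i\in Z_t$ in state $t+1$. For $j\leq q$, we have $\|g_j\|_2^2\leq2/q$, so $v_0(g_j)\leq800/(bq\tau^2)+b^{-2}=o(1)$.

It remains to treat a column $x$ of one of the first two groups of state $t$. Let $G'$ be what its group becomes in state $t+1$, and let $G''$ be the other changed group. Put $z_i=x_i/c_i$ with the new heights, and $L=L_{k(t)}$. Let $\mu$ be the old level of the group divided by its new level. Then $\mu=10^{-KL_k/b}$ for some $k$ with $L_k\geq L/2$. Since $KL/b=o(1)$,
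\[
\mu^2\leq10^{-KL/b}\leq1-KL/b .
\]
By Lemma~\ref{lemstates}(b), $0\leq z_i\leq11$ for all $i$. If $i\in G'$ was plain and did not move, then $z_i=\mu(1\pm\frac1{20})$. By Lemma~\ref{lemstates}(a), this holds for all but $60L$ coordinates of $G'$. Moreover, $z$ has at most $30L$ nonzero entries in $G''$, and none in the other groups.

Apply~\eqref{U1} to $G'$, where replacing the mean by $\mu$ can only increase the norm, and apply~\eqref{U2} to $G''$. By~\eqref{val},
\[
v_{t+1}(x)\leq\frac{400}b\Big(\frac{b\mu^2}{400}+121\cdot90L\Big)+\frac{121}b+\frac1{b^2}\leq\mu^2+\frac{K_0L}{b},
\]
where $K_0$ is an absolute constant independent of $K$. For $K=K_0+1$, this is less than one.
\end{proof}

Condition (S3) is clear, and each group column lies in exactly one $\cN_t$. We therefore have a script of length $T_0+1$.

\subsection{Choosing $W$ and the Noise}\label{secinit}

It remains to make SPA select the starting vectors. We use a Hadamard matrix with graded rows, a device that also appears in the lower bound of Di Summa et al.~\cite{DEFM} for greedy volume maximization.

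\begin{theorem}\label{thloglog}
For every $\epsilon>0$ and $\eta>\frac{r(r+1)}2$, there is a matrix $\tilde M\geq0$ satisfying Assumption~\ref{ass}, with $W\geq0$ and $n=\cO(r^2\eta)$, on which Algorithm~\ref{alg} has $T>T_0=\Omega(r\log\log r)$ for every $\delta\leq1$. Moreover, the condition number of $W^TA_tW$ is at least $\exp(\sqrt{\log r})$ for all $t\leq T_0$.
\end{theorem}
\begin{proof}
Let $\Phi$ have rows $\one^T,\phi_2^T,\dots,\phi_q^T,e_{q+1}^T,\dots,e_r^T$. Then $\Phi g_1=e_1$ and $\Phi g_j=e_1+e_j$ for $j\geq2$, so $\Phi$ is invertible. It maps $\cH$ into $[-1,1]^r$. For a small $\nu\in(0,1)$, choose $d_r=1$ and $d_j\geq4rd_{j+1}^2/\nu$, and let $W=\diag(d_1,\dots,d_r)\,\Phi$.

The columns of $\tilde M$ are the vectors $Wx$ with $x\in\cX$, except that $Wg_j$ is replaced with $\tilde g_j=Wg_j+\nu e_j$. Both the relative noise and $\|W^{-1}\tilde g_j-g_j\|_2$ are at most $\nu/\sigma_{\min}(\Phi)$. All the $\cA_t$ are bases, and Lemmas~\ref{lemrank} and~\ref{lemdrop} establish finitely many strict inequalities. So we still have a script if $\nu$ is small enough.

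We add $\eta$ copies of each $\gamma\tilde g_j$, where $\gamma<1$ satisfies $\gamma(d_j+\nu)>d_j+\nu/2$ for all $j$. This preserves (S1), because no starting vector lies in any $\cN_t$. Finally, we append the vectors of Lemma~\ref{lemscript}, which lie in $W\cH$. Altogether, $n=\cO((b+\eta)T_0)=\cO(r^2\eta)$.

We claim that step $j$ of every run of SPA picks a multiple of $\tilde g_j$. By induction, the earlier picks of the run span $e_1,\dots,e_{j-1}$. The multiples of $\tilde g_j$ then have residual norm larger than $d_j+\nu/2$. Every other column has residual norm at most $(d_j^2+4rd_{j+1}^2)^{1/2}\leq d_j+\nu/2$, where $d_{r+1}=0$. Hence $\cS_0$ consists of the $\tilde g_j$ and their contractions, and Lemma~\ref{lemscript} applies. By Lemma~\ref{lemrank} and its proof, $\omega_t>2$ for $t\leq T_0$, so $T>T_0$.

For $1\leq t\leq T_0$, the first diagonal entry of $W^TA_tW$ is one, and another is at least $\exp(\sqrt{\log r})$. For $t=0$, the first is $\Omega(r^2)$ and the second is $\cO(r)$. This bounds the condition number.

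Lastly, for large $d_1$, all columns of $W$ and $\tilde M$ make an arbitrarily small angle with $e_1$. An orthogonal map sending $e_1$ to $\one/\sqrt r$ makes them positive, and does not affect the run.
\end{proof}

\begin{remark}[Discarding Columns]
Without noise, a column of largest value is a column of $W$, by strict convexity. A variant that never discards columns therefore stops within $r$ iterations, from any spanning initial set. Our script is noiseless, so its superlinear length is caused by step~5 of Algorithm~\ref{alg}. The noise and the very large condition number of $W$ serve only to control the initialization.
\end{remark}

\section{A Lower Bound for High Precision}\label{seccounter}

We now hide about $r/2$ binary counters in the noise. Let $p=\lfloor r/2\rfloor$ and $q=r-p$. Denote the unit vectors by $e_1,\dots,e_p$ and $f_l$, where $l$ is taken modulo $q$. Let $1\leq d\leq p-1$, let $\theta>0$ be below a small absolute constant, and put $z=\theta2^{-d-4}$.

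\subsection{Storing Bits in an Ellipsoid}

Let $\mathcal{P}$ be the symmetric pattern formed by the diagonal, the entries $(f_{l-1},f_l)$, and the entries $(e_i,f_{i+k})$ for $1\leq i\leq p$ and $1\leq k\leq d$. It has at most $d+3$ entries per row. Bit $k$ of counter $i$ will be stored in the entry $(e_i,f_{i+k})$. Define
\[
B^\circ=I_r+\sum_{i,k}\big(\theta2^{-k-2}-2z\big)\big(e_if_{i+k}^T+f_{i+k}e_i^T\big),\qquad A^\circ=(B^\circ)^{-1}.
\]

\begin{lemma}\label{lembits}
We have $\|A^\circ-I_r\|_\infty\leq\theta$. For every $\xi\in\{-1,1\}^{p\times d}$, there is a symmetric $Y$ supported on $\mathcal{P}$, with $|Y|_{\max}\leq2z$, such that $A^\xi=(B^\circ+Y)^{-1}$ is positive definite and agrees on $\mathcal{P}$ with $A^\circ-z\Xi$, where
\[
\Xi=\sum_{i,k}\xi_{ik}\big(e_if_{i+k}^T+f_{i+k}e_i^T\big).
\]
\end{lemma}
\begin{proof}
Let $Y$ be symmetric, supported on $\mathcal{P}$, with $|Y|_{\max}\leq2z$. We have $\|B^\circ-I_r\|_\infty\leq\theta/4$ and $\|Y\|_\infty\leq2z(d+3)\leq\theta/4$. So $A=(B^\circ+Y)^{-1}$ is positive definite and $\|A-I_r\|_\infty\leq\theta$. The case $Y=0$ is the first claim. Next, $A^\circ-A=A^\circ YA$, whence
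\[
|A^\circ-A-Y|_{\max}\leq(2\theta+\theta^2)|Y|_{\max}\leq z .
\]
The map sending $Y$ to the restriction of $z\Xi-(A^\circ-A-Y)$ to $\mathcal{P}$ is thus a continuous map of a cube into itself. By Brouwer's theorem it has a fixed point, which is the required $Y$.
\end{proof}

We use the vectors $w/\sqrt{\nu_w}$ listed below. In the last row, $2\leq k\leq d$ and $s=\pm1$.
\begin{center}
\small
\begin{tabular}{|l|c|c|c|}
\hline
Kind & $w$ & $\nu_w-w^TA^\circ w$ & Constraint\\ \hline
frame & $e_i$, \ $f_l\pm\theta f_{l-1}$ & $0$ & always active\\
start $(i,k)$ & $e_i+\theta f_{i+k}$ & $2z\theta$ & $\xi_{ik}\geq-1$\\
counter $(i,1)$ & $e_i+\theta_wf_{i+1}$ & $-2z\theta_w$ & $\xi_{i1}\geq1$\\
counter $(i,k)$ & $e_i+\theta_w(f_{i+k}-sf_{i+k-1})$ & $0$ & $\xi_{ik}\geq s\,\xi_{i,k-1}$\\ \hline
\end{tabular}
\end{center}
Each counter vector has its own $\theta_w\in[10\theta,20\theta]$. Since $\nu_w=1+\cO(\theta)$, the intermediate value theorem lets us choose these numbers so that the ratios $\theta_w/\nu_w$ are distinct, lie in $[12\theta,18\theta]$, and increase with $k$. For start vectors we write $\theta_w=\theta$.

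Each $ww^T$ is supported on $\mathcal{P}$. By Lemma~\ref{lembits}, the frame vectors are active for every $A^\xi$. A start or counter vector has value $1-2z\theta_wa/\nu_w$ under $A^\xi$, where $a\in\{-2,0,2\}$ is the left-hand side of its constraint minus the right-hand side.

A \emph{support} of $\xi$ is a set consisting of all frame vectors and, for each $(i,k)$, one start or counter vector $(i,k)$ that is active for $A^\xi$.

\begin{lemma}\label{lemsupport}
If $\cA$ is a support of $\xi$, then $A(\cA)=A^\xi$.
\end{lemma}
\begin{proof}
By~\eqref{kkt}, it suffices to write $B=B^\circ+Y$ as $\sum\lambda_www^T$ over $\cA$, with $\lambda\geq0$.

Fix $i$. Let $B_k$ be the entry $(e_i,f_{i+k})$ of $B$, so that $\frac\theta4(2^{-k}-2^{-d})\leq B_k\leq\frac\theta42^{-k}$. Put $\pi_k=\lambda_w\theta_w$ for the vector $(i,k)$ of $\cA$. Matching the entries $B_k$ means $\pi_k=B_k+s_{k+1}\pi_{k+1}$, where $s_{k+1}\in\{0,\pm1\}$ and $\pi_{d+1}=0$. The solution satisfies
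\[
|\pi_k-B_k|\leq\sum_{j>k}B_j\leq\frac\theta4(2^{-k}-2^{-d}),\qquad\text{so}\qquad 0\leq\pi_k\leq\theta2^{-k-1}.
\]
These $d$ multipliers $\lambda_w$ are nonnegative and sum to at most $\frac12$. So the entry $(e_i,e_i)$ is matched with a positive multiplier for $w=e_i$.

What remains of $B$ is a cyclic tridiagonal matrix on the span of the $f_l$. A vector $(i,k)$ has contributed at most $\pi_k\theta_w\leq10\theta^22^{-k}$ in absolute value to each of its entries. For given $k$ and $l$, at most one $i$ has $i+k\equiv l$. So the remainder has diagonal entries $1+\cO(\theta)$, and off-diagonal entries of absolute value at most $2z+10\theta^2\leq\theta/8$.

Let $\lambda_l^\pm$ be the multipliers of $f_l\pm\theta f_{l-1}$, and let $\sigma_l=\lambda_l^++\lambda_l^-$. The diagonal prescribes $\sigma_l+\theta^2\sigma_{l+1}$, which gives $\sigma_l=1+\cO(\theta)$. The off-diagonal prescribes $\theta(\lambda_l^+-\lambda_l^-)$, which gives $|\lambda_l^+-\lambda_l^-|\leq\frac18$. Hence $\lambda_l^\pm>0$.
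\end{proof}

\subsection{Running the Counters}

\begin{lemma}\label{lemcount}
These vectors admit a script of length $p(2^d-1)$ in which $\cA_0$ consists of the frame and start vectors, each $\cA_t$ is a support, and each $\cN_t$ is a single counter vector of value at least $1+3\theta^22^{-d}$.
\end{lemma}
\begin{proof}
The set $\cA_0$ is a support of the $\xi$ with all entries $-1$. Suppose that $\cA_t$ is a support of some $\xi$ with a negative entry. For each $\xi_{ik}=-1$, exactly one counter vector $(i,k)$ has value larger than one, and no other vector does. These values $1+4z\theta_w/\nu_w$ are distinct and at least $1+3\theta^22^{-d}$. Let $\cN_t$ consist of the vector of largest value, say $(i,k)$. Since the values increase with $k$, we have $\xi_{ij}=1$ for all $j>k$.

Obtain $\xi'$ from $\xi$ by changing the signs of $\xi_{ik},\dots,\xi_{id}$. For $j>k$, the vector $(i,j)$ of $\cA_t$ is a counter vector, because $\xi_{ij}=1$. Both bits in its constraint change sign, so it stays active. The entering vector becomes active, and the old vector $(i,k)$ gets a value less than one. Exchanging these two gives a support $\cA_{t+1}$ of $\xi'$, and (S2) follows from Lemma~\ref{lemsupport}. Also (S3) holds, since $|\cA_t|\leq2q+p^2$.

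Read row $i$ of $\xi$ as a binary number, with $-1$ as the digit zero and bit $d$ least significant. The step from $\xi$ to $\xi'$ adds one to this number. So it takes $p(2^d-1)$ steps to make all entries positive.
\end{proof}

\begin{theorem}\label{thcounter}
There is an absolute constant $c>0$ such that the following holds. For $0<\epsilon\leq1$, $0<\delta\leq c\epsilon^2$ and $\eta>\frac{r(r+1)}2$, there is a matrix satisfying Assumption~\ref{ass}, with $W=\diag(I_p,2I_q)$ and $n=\cO(r^2\eta)$, on which
\[
T=\Omega\big(r\min(\epsilon^2/\delta,\,2^{r/2})\big).
\]
\end{theorem}
\begin{proof}
Add to the vectors above $\eta$ copies of each of the \emph{fillers} $0.9f_l$ and $e_i/\sqrt{A^\circ_{ii}+10\theta^2}$. They have value less than one under every $A^\xi$. Append the vectors of Lemma~\ref{lemscript}, which are $\eta$ contractions of each of $\cO(r^2)$ counter vectors, and multiply everything by $W$. All columns are within $\cO(\theta)$ of $W\cH$, and the frame vectors supply the columns of $W$ up to $\cO(\theta)$. So Assumption~\ref{ass} holds when $\theta$ is a small constant times $\epsilon$.

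We now identify $\cS_0$. Say that the frame vectors with $w=f_l\pm\theta f_{l-1}$ and the fillers $0.9f_l$ have \emph{type} $l$. Suppose that a run of SPA has so far picked one column of each type in a set $\Lambda$, and nothing else. Their span is the image of the span of $\{f_l\}_{l\in\Lambda}$ under a matrix within $\theta$ of the identity in spectral norm. Up to $\cO(\theta)$, the residual norms are therefore $2$ for frame vectors of a type outside $\Lambda$, $1.8$ for fillers of such a type, and at most $1$ for all other columns. So the run first picks one column of each type, taking a frame vector whenever one is left.

At that point all the $f_l$ have been projected out. The run then picks, for each $i$, the remaining column with the largest $e_i$-coordinate. For $w=e_i+u$ in the table, this coordinate is $\nu_w^{-1/2}$. Since $\|A^\circ-I_r\|_2\leq\theta$,
\[
\big|\nu_w-A^\circ_{ii}-\|u\|_2^2\big|\leq2\theta\|u\|_2+\theta\|u\|_2^2+2z\|u\|_2\leq3\theta\|u\|_2 .
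\]
Thus $\nu_w\leq A^\circ_{ii}+4\theta^2$ for frame and start vectors, and $\nu_w\geq A^\circ_{ii}+70\theta^2$ for counter vectors. So the $d+1$ frame and start vectors belonging to $i$ come first, followed by the fillers. There are at least $p\geq d+1$ complete runs. Hence $\cS_0$ consists of $\cA_0$ and fillers.

By Lemmas~\ref{lemscript} and~\ref{lemcount}, $T\geq p(2^d-1)$ provided that $\delta\leq3\theta^22^{-d}$. It remains to take $d=\min\big(p-1,\lfloor\log_2(3\theta^2/\delta)\rfloor\big)$, which is at least one if $c$ is small.
\end{proof}

With the value of $\eta$ used in~\cite{GV15} and $\delta=\epsilon^22^{-r/2}$, this gives $2^{\Omega(r)}$ iterations on a matrix with $\cO(r^4)$ columns. We can now collect the bounds.

\begin{corollary}\label{main}
For all $0<\epsilon,\delta\leq1$ and $\eta>\frac{r(r+1)}2$,
\[
T^*(r,\epsilon,\delta)=\Omega\big(r\log\log r+r\min(\epsilon^2/\delta,\,2^{r/2})\big).
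\]
This bound is tight up to a constant factor in each of the following cases:
\begin{enumerate}[(i)]
\item $\delta\geq1/\log\log r$;
\item $\epsilon\leq\frac1{8r\sqrt r}$ and $r+\log\frac1\epsilon\leq\frac{\epsilon^2}\delta\leq2^{r/2}$;
\item $\epsilon$ is fixed and $\delta\geq2^{-r/2}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bound follows from Theorems~\ref{thloglog} and~\ref{thcounter}; if $\delta>c\epsilon^2$, the first term dominates. Theorem~\ref{thup} gives (i) and (iii). Theorem~\ref{thupsmall} gives (ii), since $\log\frac1\delta=\log\frac{\epsilon^2}\delta+2\log\frac1\epsilon$.
\end{proof}

\begin{remark}[Choice of the Precision]
In Theorem~\ref{thcounter}, every iterate is already a good preconditioner, and the cost comes from the stopping test. Gillis and Ma~\cite{GM15} showed that a feasible matrix whose determinant is within a constant factor of $\det A^*$ preserves the guarantee of~\cite{GV15}. With $\delta=1/r$, the matrix $A_T/\omega_T$ has this property, and $T=\cO(r^2)$. The cost in Theorem~\ref{thloglog} cannot be avoided in this way.
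\end{remark}

\section{Conclusion and Further Work}

In this paper, we have determined the worst-case number of iterations of the active-set preconditioning method in three regimes. At fixed precision, near-separability does not improve the classical bound $\cO(r\log\log r)$. At high precision, it improves the term $r/\delta$ by a factor $\epsilon^2$, and no more. Enlarging the working set changes neither conclusion.

These lower bounds concern the method rather than the ellipsoid: a reweighting scheme that uses all columns needs only $\cO(\log(n/r)/\delta)$ iterations~\cite{CCLY}. They are also asymptotic, and Theorem~\ref{thloglog} requires a very large $r$ and an extremely ill-conditioned $W$. So they do not contradict the experiments of~\cite{GV15}.

Two questions remain open. For small noise, our bounds do not match at precisions between cases (i) and (ii). It would also be interesting to know whether $\cO(r)$ iterations suffice at fixed precision when the noise is small and the condition number of $W$ is polynomial in $r$.

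\end{document}
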